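# Risk-neutral PDE-constrained generalized Nash equilibrium problems with rough random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Moreau-Yosida approximation is studied for risk-neutral generalized Nash equilibrium problems in which the players share a linear elliptic equation with random inputs, in dimension at most three, and an almost sure bound on its solution. Subsequential convergence of equilibria, multipliers and mean adjoint states is proved under Slater's condition for inputs that are only measurable, bounded and uniformly elliptic. This removes four hypotheses from a theorem of Gahururu, Hintermüller and Surowiec: a game-specific constraint qualification, compactness of the sample space, continuity in the random parameter, and Lipschitz continuity of the coefficient. The limiting multiplier is a countably additive measure on a closure of the random inputs under homogenization, and it enters an adjoint equation in each scenario. In an example with a layered two-phase medium, it is carried entirely by anisotropic laminates that are never realized. Finally, fully supported lognormal coefficients are treated for deterministic sources and control operators and a uniformly negative obstacle. There the state constraint reduces to a sign constraint on the source, and the multipliers tend to zero.

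## 1 Introduction

The coefficients of a diffusion model are seldom known exactly, and they are seldom smooth. Composites and layered soils are described by random fields that jump across random interfaces. The usual model of subsurface flow is a lognormal field, which is not uniformly elliptic. When several agents act on such a system and must jointly keep its state above a threshold, one obtains a generalized Nash equilibrium problem (GNEP) in which player $i$ solves

$$
\min_{z_i\in Z^i_{\rm ad}}\big\{\mathbb E_{\mathbb P}[J_i(u(z_i,z_{-i}),z_i)]\ \big|\ u(z_i,z_{-i})\ge\psi\ \text{ a.e., }\mathbb P\text{-a.s.}\big\}.
$$

Here $u(z)$ solves a linear elliptic partial differential equation (PDE) with random inputs, $J_i$ is a tracking functional, and $Z^i_{\rm ad}$ is closed, bounded and convex.

This class of games was introduced by Gahururu, Hintermüller and Surowiec [6]. Their main result [6, Thm. 9] justifies replacing the state constraint by a Moreau-Yosida (MY) penalty: along a sequence of penalty parameters, the equilibria, multipliers and mean adjoint states converge to a solution of the optimality system. Besides Slater's condition, it requires the strict uniform feasible response condition (SUFR) of [12], which asks that each player can restore strict feasibility alone, whatever the others do. It also requires a compact sample space, continuous dependence on the outcome, a uniformly Lipschitz coefficient and an $H^2$-regular domain. The media mentioned above are therefore excluded.

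For a single decision maker, the theory has developed along two routes. Without continuity in the random parameter, the multipliers lie in the dual of an $L^\infty$-space. They are integrable under relatively complete recourse [10], but in general have singular, finitely additive parts. Geiersbach and Hintermüller [8] prove consistency of the MY approximation in this framework, where one works with nets. With a compact parameter set and continuous data, the multipliers are Radon measures and sequences suffice, see [2, 7, 9]. Recent work on the game itself [20] concerns algorithms for the monotone case.

We show that the PDE supplies the compactness that the second route assumes. Uniformly elliptic coefficients form a compact set under $G$-convergence, on which the Green's functions depend continuously in $L^2$. The contributions are as follows.

1. For measurable, bounded and uniformly elliptic inputs on any probability space, every weak limit point of MY equilibria is a variational equilibrium. No constraint qualification is needed, and controls with positive cost converge strongly.
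2. Under Slater's condition alone, a subsequence of the multipliers converges to a Radon measure on a compact set of scenarios, with an adjoint PDE in each scenario. For deterministic control operators, among others, the mean adjoint states and control multipliers converge strongly. In [6] they converge weakly.
3. We give an example with a two-phase layered medium in which the limit is carried by anisotropic homogenized media, and no countably additive multiplier exists on the original sample space.
4. For fully supported lognormal coefficients, deterministic sources and control operators, and a uniformly negative obstacle, we identify the limit game. We also derive the limiting optimality system for box-constrained distributed controls with positive cost, provided the largest admissible source is uniformly positive.

Items (1) and (2) form the main result, Theorem 2, which contains [6, Thm. 9]. The argument for (1) is a standard penalization argument; see [13, 14] for deterministic jointly convex games. The $L^1$-bound on the multipliers follows [6, Lem. 5], and adjoint equations with measure data for state constraints go back to Casas [5]. Relaxation by homogenization is classical in optimal design, where the coefficient is the control [1, 15, 16]. To our knowledge, its use to describe the limits of MY multipliers and adjoint states is new, as are (3) and (4).

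Section 2 fixes the setting and constructs the scenario set. Section 3 treats existence and optimality conditions. The convergence theorems are proved in Sect. 4, and the examples are given in Sect. 5.

## 2 Problem formulation

### 2.1 Notation, standing assumptions, and preliminary results

Let $D\subset\mathbb R^d$, $d\le3$, be a bounded open set with Lipschitz boundary. Let $(\Omega,\mathcal F,\mathbb P)$ be a complete probability space, with no topology on $\Omega$. We write $\Pi$ for the product of Lebesgue measure and $\mathbb P$ on $\Xi=D\times\Omega$, and we set $V=H^1_0(D)\cap C(\bar D)$.

The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(D)$ or $L^2(D)^N$, and $\mathcal N$ denotes the convex normal cone. For a compact metric space $K$, $\mathcal M(K)=C(K)^*$ is the space of Radon measures. A map is completely continuous if it takes weakly convergent sequences to strongly convergent ones. Our multipliers are nonnegative, which is opposite to the convention in [6].

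Fix $0<\underline A\le\overline A$. Let $\mathcal A$ be the set of measurable symmetric matrix fields on $D$ with eigenvalues in $[\underline A,\overline A]$. For $A\in\mathcal A$, let $G_A:H^{-1}(D)\to H^1_0(D)$ be the inverse of $-\operatorname{div}(A\nabla\cdot)$. We use four known results.

**(R1)** [11, Thms. 8.1, 8.16, 8.19, 8.29] There are $C,s>0$, depending only on $D,\underline A,\overline A$, such that
$$
\|G_Ah\|_{H^1_0(D)}+\|G_Ah\|_{C^{0,s}(\bar D)}\le C\|h\|\qquad\forall h\in L^2(D),\ A\in\mathcal A .
$$
If $h\ge0$, then $G_Ah\ge0$, and $G_Ah>0$ in each component of $D$ on which $h\ne0$.

**(R2)** [17], [1, Ch. 1] Say that $A_n$ $G$-converges to $A$ if $G_{A_n}h\rightharpoonup G_Ah$ in $H^1_0(D)$ for all $h\in H^{-1}(D)$. This convergence is induced by a metric for which $\mathcal A$ is compact, and it is implied by convergence in $L^1$. We always give $\mathcal A$ this metric.

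**(R3)** [16], [1, Ch. 1] Let $d=2$ and $A_n=\operatorname{diag}(a_n(x_1),b_n(x_1))\in\mathcal A$. If $1/a_n\overset{*}{\rightharpoonup}1/a$ and $b_n\overset{*}{\rightharpoonup}b$ in $L^\infty$, then $A_n$ $G$-converges to $\operatorname{diag}(a,b)$.

**(R4)** [4] Let $C$ be a nonempty, closed, bounded and convex subset of a Hilbert space $H$. Let $\Phi:H\to H$ be the sum of a Lipschitz monotone map and a completely continuous map, so that $\Phi$ is pseudomonotone. Then some $z\in C$ satisfies $(\Phi(z),v-z)_H\ge0$ for all $v\in C$.

By (R1), for $(x,A)\in\bar D\times\mathcal A$ there is a unique $g(x,A)\in L^2(D)$ such that
$$
(G_Ah)(x)=(g(x,A),h)\qquad\forall h\in L^2(D).
$$

**Proposition 1** *The map $g:\bar D\times\mathcal A\to L^2(D)$ is norm continuous.*

*Proof* Let $(x_n,A_n)\to(x,A)$ and $h_n\rightharpoonup h$ in $L^2(D)$. Then $h_n\to h$ in $H^{-1}(D)$, so $G_{A_n}h_n\rightharpoonup G_Ah$ in $H^1_0(D)$. By (R1) and the Arzelà-Ascoli theorem, the convergence is uniform. Hence
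$$
(g(x_n,A_n),h_n)\to(g(x,A),h).
$$
Constant sequences $h_n$ show that $g(x_n,A_n)\rightharpoonup g(x,A)$. We may therefore take $h_n=g(x_n,A_n)$, which gives convergence of the norms. □

### 2.2 Risk-neutral PDE-constrained equilibrium problems

#### 2.2.1 Linear elliptic random PDEs and their scenario set

**Assumption 1**

(i) (*Coefficient*) $A:\Xi\to\mathbb R^{d\times d}$ is measurable and $A(\cdot,\omega)\in\mathcal A$ almost surely.

(ii) (*Source*) $f\in L^\infty_{\mathbb P}(\Omega;L^2(D))$.

(iii) (*Control Mapping*) For $i=1,\dots,N$, the map $B_i:\Omega\to\mathcal L(L^2(D))$ is essentially bounded, and $B_i(\cdot)\varphi$ is measurable for each $\varphi\in L^2(D)$.

For $z\in L^2(D)^N$ we put $Bz=\sum_iB_iz_i$ and define the state by
$$
u(z)(\cdot,\omega)=G_{A(\cdot,\omega)}\big(B(\omega)z+f(\omega)\big).\tag{2.1}
$$

Let $\Theta_0$ be the product of $\mathcal A$, of $N$ closed balls in $\mathcal L(L^2(D))$ with the weak operator topology, and of a closed ball in $L^2(D)$ with the weak topology. This is a compact metrizable space. For large enough radii, the random scenario
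$$
\vartheta(\omega)=(A(\cdot,\omega),B_1(\omega),\dots,B_N(\omega),f(\omega))
$$
lies in $\Theta_0$ almost surely. Its first component is measurable into $L^1$, hence into $\mathcal A$ by (R2). The topologies of the other factors are generated by countably many functions whose compositions with $\vartheta$ are measurable. Thus $\vartheta$ is Borel measurable.

The *scenario set* $\Theta\subset\Theta_0$ is the support of the law of $\vartheta$. After discarding a null set, we have $\vartheta(\Omega)\subset\Theta$. The components of a generic $\theta\in\Theta$ are again denoted by $A,B_i,f$. We set
$$
K=\bar D\times\Theta,\qquad \iota(x,\omega)=(x,\vartheta(\omega)),\qquad U(z)(x,\theta)=(g(x,A),Bz+f).
$$
Then $K$ is compact, and $\Pi(\iota^{-1}(O))>0$ for each nonempty open $O\subset K$. Since $g$ is norm continuous and $\theta\mapsto Bz+f$ is weakly continuous,
$$
U(z)\in C(K),\qquad u(z)=U(z)\circ\iota .\tag{2.2}
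$$

**Corollary 1** *Under Assumption 1, the affine map $z\mapsto u(z)$ is continuous into $L^\infty_{\mathbb P}(\Omega;V)$ and completely continuous into $L^q_{\mathbb P}(\Omega;V)$ for $1\le q<\infty$.*

*Proof* Measurability follows from (2.2) and Pettis' theorem, and continuity from (R1). For fixed $\omega$, the operator $G_{A(\cdot,\omega)}:L^2(D)\to V$ is compact. Dominated convergence gives the second claim. □

#### 2.2.2 A class of risk-neutral PDE-constrained GNEPs

**Assumption 2**

(i) (*Control Constraints*) Each $Z^i_{\rm ad}\subset L^2(D)$ is closed, bounded and convex. We write $\mathcal Z_{\rm ad}=\prod_iZ^i_{\rm ad}$.

(ii) (*Objectives*) $\nu_i\ge0$, $u^i_d\in L^2(D)$ and $T_i\in\mathcal L(L^2(D))$.

(iii) (*State Constraint*) $\psi\in L^\infty_\Pi(\Xi)$.

(iv) (*Feasibility*) The set $\mathcal X_{\rm ad}=\{z\in\mathcal Z_{\rm ad}:u(z)\ge\psi\ \Pi\text{-a.e.}\}$ is nonempty.

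Player $i$ minimizes
$$
\mathcal J_i(z)=\tfrac12\mathbb E_{\mathbb P}\big[\|T_iu(z)-u_d^i\|^2\big]+\tfrac{\nu_i}{2}\|z_i\|^2
$$
over all $z_i$ with $(z_i,z_{-i})\in\mathcal X_{\rm ad}$. The gradient of $\mathcal J_i$ with respect to $z_i$ is
$$
F_i(z)=\nu_iz_i+\mathbb E_{\mathbb P}[B_i^*\hat\lambda_i(z)],\qquad \hat\lambda_i(z)=G_AT_i^*(T_iu(z)-u^i_d).\tag{2.3}
$$
The second term of $F_i$ is completely continuous by Corollary 1. The map $F=(F_1,\dots,F_N)$ need not be monotone.

**Definition 1** A point $\bar z\in\mathcal X_{\rm ad}$ is a *variational equilibrium* if $(F(\bar z),v-\bar z)\ge0$ for all $v\in\mathcal X_{\rm ad}$.

By convexity, this says that $\bar z$ minimizes $v\mapsto\sum_i\mathcal J_i(v_i,\bar z_{-i})$ over $\mathcal X_{\rm ad}$, which is [6, Def. 2]. Varying one component at a time shows that $\bar z$ is a generalized Nash equilibrium.

We transfer the obstacle to $K$ by setting
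$$
\bar\psi(y)=\inf\Big\{\operatorname*{ess\,sup}_{\iota^{-1}(O)}\psi\ :\ O\subset K\text{ open},\ y\in O\Big\}.
$$
If $\psi=\Psi\circ\iota$ with $\Psi\in C(K)$, then $\bar\psi=\Psi$.

**Proposition 2** *Let Assumptions 1 and 2 hold. Then $\bar\psi$ is bounded and upper semicontinuous, and $\psi\le\bar\psi\circ\iota$ $\Pi$-a.e. For every $\phi\in C(K)$,*
$$
\phi\circ\iota\ge\psi\ \ \Pi\text{-a.e.}\iff\phi\ge\bar\psi\ \text{ on }K .
$$
*In particular, $z\in\mathcal Z_{\rm ad}$ is feasible if and only if $U(z)\ge\bar\psi$ on $K$.*

*Proof* The sets $\iota^{-1}(O)$ have positive measure, so $\bar\psi$ is bounded. The set $\{\bar\psi<t\}$ is the union of the open sets $O$ with $\operatorname{ess\,sup}_{\iota^{-1}(O)}\psi<t$, and is therefore open. Countably many of these sets cover it. Hence $\{\bar\psi\circ\iota<t\le\psi\}$ is a null set. Taking the union over rational $t$ gives $\psi\le\bar\psi\circ\iota$ a.e., and with it the implication from right to left.

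Conversely, let $\phi\circ\iota\ge\psi$ a.e. Then $\bar\psi(y)\le\sup_O\phi$ for every open $O\ni y$, and thus $\bar\psi(y)\le\phi(y)$. □

## 3 Existence and optimality conditions

The only constraint qualification we use is Slater's condition:
$$
\exists z^0\in\mathcal Z_{\rm ad},\ \kappa>0:\qquad u(z^0)-\psi\ge\kappa\quad\Pi\text{-a.e.}\tag{3.1}
$$
By Proposition 2, this inequality is equivalent to $U(z^0)-\bar\psi\ge\kappa$ on $K$.

Every nonnegative $\rho\in\mathcal M(K)$ disintegrates as $\rho=\rho_\theta(dx)\,\mathbb Q(d\theta)$. Here $\mathbb Q$ is its marginal on $\Theta$, and the $\rho_\theta$ are probability measures on $\bar D$. We define
$$
p_\theta=\int_{\bar D}g(x,A)\,\rho_\theta(dx)\in L^2(D).
$$
Then $(p_\theta,h)=\int G_Ah\,d\rho_\theta$ for all $h\in L^2(D)$. In other words, $p_\theta$ is the solution by duality [19] of the adjoint equation
$$
-\operatorname{div}(A\nabla p_\theta)=\rho_\theta\ \text{ in }D,\qquad p_\theta=0\ \text{ on }\partial D.\tag{3.2}
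$$

**Theorem 1** *Let Assumptions 1 and 2 hold. Then a variational equilibrium exists. If (3.1) holds, then for each variational equilibrium $\bar z$ there is a nonnegative $\rho\in\mathcal M(K)$ with the following properties.*

(i) (**Complementarity**) *$U(\bar z)=\bar\psi$ on $\operatorname{supp}\rho$.*

(ii) (**Subgradient Conditions**) *For $i=1,\dots,N$,*
$$
0\in\Lambda_i+\nu_i\bar z_i+\mathcal N_{Z^i_{\rm ad}}(\bar z_i),\qquad
\Lambda_i=\mathbb E_{\mathbb P}[B_i^*\hat\lambda_i(\bar z)]-\int_\Theta B_i^*p_\theta\,\mathbb Q(d\theta).\tag{3.3}
$$

*For any $\bar z\in\mathcal X_{\rm ad}$ and $\rho\ge0$, conditions* (i) *and* (ii) *together are equivalent to*
$$
(F(\bar z),v-\bar z)\ge\int_K(U(v)-\bar\psi)\,d\rho\qquad\forall v\in\mathcal Z_{\rm ad},\tag{3.4}
$$
*and they imply that $\bar z$ is a variational equilibrium.*

*Proof* Existence follows from (R4) with $C=\mathcal X_{\rm ad}$ and $\Phi=F$.

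Let $\bar z\in\mathcal X_{\rm ad}$ and $\rho\ge0$. The function $U(\bar z)-\bar\psi$ is nonnegative and lower semicontinuous, so (3.4) with $v=\bar z$ implies (i). If (i) holds, the right-hand side of (3.4) equals
$$
\int_K(g,B(v-\bar z))\,d\rho=\sum_i\Big(\int_\Theta B_i^*p_\theta\,d\mathbb Q,\ v_i-\bar z_i\Big),
$$
and (3.4) becomes (ii). This proves the equivalence. For $v\in\mathcal X_{\rm ad}$ the right-hand side of (3.4) is nonnegative, which gives the last assertion.

Now let $\bar z$ be a variational equilibrium and assume (3.1). Consider
$$
\mathcal C=\{(t,\phi)\in\mathbb R\times C(K):\ t>(F(\bar z),v-\bar z)\text{ and }\phi>\bar\psi-U(v)\text{ on }K\text{ for some }v\in\mathcal Z_{\rm ad}\}.
$$
This set is nonempty and convex, and it does not contain $(0,0)$. It is open, because a positive lower semicontinuous function on $K$ has a positive minimum. By separation, there is $(\tau,\rho)\ne0$ with $\tau t+\int\phi\,d\rho\ge0$ on $\mathcal C$. Since $\mathcal C$ is invariant under adding nonnegative elements, $\tau\ge0$ and $\rho\ge0$.

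Approximating $\bar\psi-U(v)$ from above by a decreasing sequence of continuous functions, we obtain
$$
\tau(F(\bar z),v-\bar z)\ge\int_K(U(v)-\bar\psi)\,d\rho\qquad\forall v\in\mathcal Z_{\rm ad}.
$$
If $\tau=0$, then $v=z^0$ gives $\rho=0$, a contradiction. Division by $\tau$ yields (3.4). □

**Remark 1** The two adjoint states can be combined. Let $\mathbb M$ be the sum of $\mathbb Q$ and the law of $\vartheta$, and let $r$ be the density of that law with respect to $\mathbb M$. Regard $\hat\lambda_i(\bar z)$ as a function of $\theta$. Then $\lambda_i=r\hat\lambda_i(\bar z)-(1-r)p_\theta$ solves
$$
-\operatorname{div}(A\nabla\lambda_i)=r\,T_i^*(T_iU(\bar z)(\cdot,\theta)-u^i_d)-(1-r)\rho_\theta
$$
for $\mathbb M$-a.e. $\theta$, and $\Lambda_i=\int B_i^*\lambda_i\,d\mathbb M$. An adjoint equation containing both the objective and the multiplier is not available in the general setting of [6].

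In a common situation, Slater's condition holds automatically.

**Proposition 3** *Let Assumptions 1 and 2 hold. Suppose that $D$ is connected, each $B_i$ is deterministic and order preserving, each $Z^i_{\rm ad}$ has a largest element $b_i$, and $\bar\psi<0$ on $\partial D\times\Theta$. Then (3.1) holds, unless $Bz=Bb$ for all $z\in\mathcal X_{\rm ad}$.*

*Proof* Let $z\in\mathcal X_{\rm ad}$ with $Bz\ne Bb$. By (R1), $U(b)>U(z)\ge\bar\psi$ on $D\times\Theta$. On $\partial D\times\Theta$ we have $U(b)=0>\bar\psi$. Hence the lower semicontinuous function $U(b)-\bar\psi$ has a positive minimum on $K$. □

## 4 A Moreau-Yosida regularization technique

### 4.1 Approximation of the risk-neutral PDE-constrained GNEPs

For $\gamma>0$, let NEP$_\gamma$ be the Nash game in which player $i$ solves
$$
\min_{z_i\in Z^i_{\rm ad}}\ \mathcal J_i(z_i,z_{-i})+\frac\gamma2\|(\psi-u(z_i,z_{-i}))_+\|^2_{L^2_\Pi(\Xi)}.\tag{4.1}
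$$

### 4.2 Existence and optimality conditions

**Proposition 4** *Under Assumptions 1 and 2, NEP$_\gamma$ has a Nash equilibrium. A point $z\in\mathcal Z_{\rm ad}$ is an equilibrium if and only if*
$$
\eta_i:=-\mathbb E_{\mathbb P}[B_i^*\lambda_i]-\nu_iz_i\in\mathcal N_{Z^i_{\rm ad}}(z_i),\qquad i=1,\dots,N,\tag{4.2}
$$
*where $\mu=\gamma(\psi-u(z))_+$, $p=G_A\mu$ and $\lambda_i=\hat\lambda_i(z)-p$. In this case*
$$
(F(z),v-z)\ge\int_\Xi\mu\,(u(v)-\psi)\,d\Pi+\gamma\|(\psi-u(z))_+\|^2_{L^2_\Pi(\Xi)}\qquad\forall v\in\mathcal Z_{\rm ad}.\tag{4.3}
$$

*Proof* Each problem (4.1) is convex and differentiable, and (4.2) is its optimality condition. Together these conditions say that
$$
(F(z),v-z)\ge\int_\Xi\mu\,(u(v)-u(z))\,d\Pi\qquad\forall v\in\mathcal Z_{\rm ad}.
$$
This variational inequality has a solution by (R4), since the gradient of the penalty is monotone and Lipschitz. Adding and subtracting $\psi$ gives (4.3). □

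### 4.3 Asymptotic considerations

Let $\gamma_n\to\infty$, and let $z^n$ be any equilibrium of NEP$_{\gamma_n}$. We write $u^n=u(z^n)$ and denote the quantities of Proposition 4 by $\mu^n,p^n,\lambda_i^n,\eta^n_i$. Each multiplier defines a nonnegative measure $\rho^n\in\mathcal M(K)$ through
$$
\int_K\phi\,d\rho^n=\int_\Xi(\phi\circ\iota)\,\mu^n\,d\Pi .
$$
The following theorem is the main result.

**Theorem 2** *Let Assumptions 1 and 2 hold.*

(i) *The sequence $\{z^n\}$ has weak limit points, and each of them is a variational equilibrium. If $z^n\rightharpoonup z^*$ along a subsequence, then along this subsequence*
$$
z^n_i\to z_i^*\quad\text{in }L^2(D)\text{ for each }i\text{ with }\nu_i>0,\tag{4.4a}
$$
$$
u^n\to u(z^*),\quad\hat\lambda_i(z^n)\to\hat\lambda_i(z^*)\quad\text{in }L^q_{\mathbb P}(\Omega;V),\tag{4.4b}
$$
$$
\gamma_n\|(\psi-u^n)_+\|^2_{L^2_\Pi(\Xi)}\to0.\tag{4.4c}
$$
*Here $1\le q<\infty$, and $q=\infty$ is allowed if all $\nu_i$ are positive.*

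(ii) *If (3.1) holds, then $\{\mu^n\}$ is bounded in $L^1_\Pi(\Xi)$, and along a further subsequence*
$$
\rho^n\overset{*}{\rightharpoonup}\rho\quad\text{in }\mathcal M(K).\tag{4.5a}
$$
*For every such limit, $(z^*,\rho)$ satisfies conditions* (i) *and* (ii) *of Theorem 1. With $\Lambda_i$ as in (3.3), we have in $L^2(D)$*
$$
\mathbb E_{\mathbb P}[\phi(\vartheta)p^n]\to\int_\Theta\phi(\theta)p_\theta\,\mathbb Q(d\theta)\qquad\forall\phi\in C(\Theta),\tag{4.5b}
$$
$$
\mathbb E_{\mathbb P}[B_i^*\lambda_i^n]\rightharpoonup\Lambda_i,\qquad\eta^n_i\rightharpoonup-\Lambda_i-\nu_iz^*_i\in\mathcal N_{Z^i_{\rm ad}}(z_i^*).\tag{4.5c}
$$

(iii) *Suppose in addition that, for each $\varphi\in L^2(D)$, $B_i(\omega)^*\varphi$ lies almost surely in a compact subset of $L^2(D)$. This holds, for example, if $B_i$ is deterministic. Then both limits in (4.5c) are strong.*

The proof is divided into three lemmas.

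**Lemma 1** *Under the assumptions of Theorem 2, assertion* (i) *holds. Along the same subsequence,*
$$
F(z^n)\to F(z^*),\qquad\int_\Xi\mu^n(u(z^*)-\psi)\,d\Pi\to0.\tag{4.6}
$$

*Proof* The set $\mathcal Z_{\rm ad}$ is weakly sequentially compact, so weak limit points exist. Let $z^n\rightharpoonup z^*$. Inserting a feasible $v$ in (4.3) shows that $\gamma_n\|(\psi-u^n)_+\|^2_{L^2_\Pi}$ is bounded. Since $u^n\to u(z^*)$ in $L^2_\Pi(\Xi)$, we obtain $z^*\in\mathcal X_{\rm ad}$.

By (2.3) and complete continuity,
$$
(F(z^n),z^*-z^n)=-\sum_i\nu_i\|z_i^n-z_i^*\|^2+o(1).
$$
Hence (4.3) with $v=z^*$ gives
$$
\sum_i\nu_i\|z^n_i-z^*_i\|^2+\int_\Xi\mu^n(u(z^*)-\psi)\,d\Pi+\gamma_n\|(\psi-u^n)_+\|^2_{L^2_\Pi}\le o(1).
$$
All terms on the left are nonnegative. This proves (4.4a), (4.4c) and the second limit in (4.6). Moreover, $\nu_iz_i^n\to\nu_iz_i^*$ for every $i$, so $F(z^n)\to F(z^*)$.

For $v\in\mathcal X_{\rm ad}$, (4.3) gives $(F(z^n),v-z^n)\ge0$, and in the limit $(F(z^*),v-z^*)\ge0$. Finally, (4.4b) follows from Corollary 1 and (R1). □

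**Lemma 2** *Under the assumptions of Theorem 2* (ii)*, $\{\mu^n\}$ is bounded in $L^1_\Pi(\Xi)$ and (4.5a) holds along a subsequence. Each such limit satisfies conditions* (i) *and* (ii) *of Theorem 1 with $\bar z=z^*$.*

*Proof* Taking $v=z^0$ in (4.3) gives
$$
\kappa\,\rho^n(K)=\kappa\|\mu^n\|_{L^1_\Pi}\le(F(z^n),z^0-z^n)\le C.
$$
Since $C(K)$ is separable, a subsequence converges weakly-$*$ to some $\rho\ge0$.

For $v\in\mathcal Z_{\rm ad}$, (4.3) and the inequality $\psi\le\bar\psi\circ\iota$ yield
$$
(F(z^n),v-z^n)\ge\int_K(U(v)-\bar\psi)\,d\rho^n .
$$
By (4.6), the left-hand side tends to $(F(z^*),v-z^*)$. The integrand is bounded and lower semicontinuous, so the limit inferior of the right-hand side is at least $\int(U(v)-\bar\psi)\,d\rho$. Thus (3.4) holds, and Theorem 1 applies. □

**Lemma 3** *Under the respective assumptions of Theorem 2, (4.5b), (4.5c) and assertion* (iii) *hold.*

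*Proof* Let $H:K\to L^2(D)$ be weakly continuous. Testing with $\varphi\in L^2(D)$ shows that $\int H\,d\rho^n\rightharpoonup\int H\,d\rho$. If $H$ is norm continuous, this convergence is strong. Indeed, the integrals then lie in a fixed multiple of the closed convex hull of $H(K)\cup\{0\}$, which is compact by Mazur's theorem.

Since $G_A$ is symmetric, $p^n(\omega)=\int_Dg(x,A(\cdot,\omega))\mu^n(x,\omega)\,dx$. Therefore
$$
\mathbb E_{\mathbb P}[\phi(\vartheta)p^n]=\int_K\phi\,g\,d\rho^n,\qquad\mathbb E_{\mathbb P}[B_i^*p^n]=\int_KB_i^*g\,d\rho^n .
$$
By Proposition 1, $\phi g$ is norm continuous, which proves (4.5b). The map $B_i^*g$ is weakly continuous, because $(B_i^*g,\varphi)=(g,B_i\varphi)$. Together with (4.4a), (4.4b) and Lemma 2, this proves (4.5c).

For (iii), let $C_\varphi$ be a compact set that contains $B_i(\omega)^*\varphi$ almost surely. The set $\{\theta\in\Theta_0:B_i^*\varphi\in C_\varphi\}$ is closed and has full measure, so it contains $\Theta$. The weak and norm topologies agree on $C_\varphi$. Hence $\theta\mapsto B_i^*\varphi$ is norm continuous on $\Theta$ for every $\varphi$. Since the $B_i$ are uniformly bounded and $g$ is norm continuous, $B_i^*g$ is norm continuous on $K$. The limits in (4.5c) are therefore strong. □

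This proves Theorem 2.

**Remark 2** Theorem 2 contains [6, Thm. 9], whose proof of strong convergence also uses $\nu_i>0$. Suppose, as there, that $\Omega$ is a compact metric space and that $\psi$ and all states are continuous on $\bar D\times\Omega$. Append $\omega$ to $\vartheta(\omega)$ as a further component. The proofs above are unchanged, since $\Theta_0$ remains compact and metrizable.

By continuity, $U(v)(x,\theta)=u(v)(x,\omega)$ and $\bar\psi(x,\theta)=\psi(x,\omega)$ on $K$, where $\omega$ is the last component of $\theta$. The image of $-\rho$ in $\bar D\times\Omega$ is then the limiting multiplier of [6]. The $H^2$-convergence of the states follows from (4.4a) and the continuity of the solution map assumed there.

### 4.4 Lognormal coefficients and Moreau-Yosida regularization

Essential boundedness of the states is central to the analysis in [6]. We now replace Assumption 1 by a model in which it fails.

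**Assumption 3** (*Lognormal Type*) We have $A=e^YI$, where $Y$ is a random element of $C(\bar D)$ whose law has full support and $\mathbb E_{\mathbb P}[e^{2\|Y\|_\infty}]<\infty$. The data $B_i\in\mathcal L(L^2(D))$ and $f\in L^2(D)$ are deterministic, and $\psi\le-\varepsilon$ a.e. for some $\varepsilon>0$.

By Fernique's theorem and the support theorem for Gaussian measures [3], the conditions on $Y$ hold for every Gaussian element of $C(\bar D)$ with dense Cameron-Martin space.

The estimate $\|G_Ah\|_{H^1_0}\le Ce^{\|Y\|_\infty}\|h\|_{H^{-1}}$ shows that $z\mapsto u(z)$ is completely continuous into $L^2_{\mathbb P}(\Omega;H^1_0(D))$. Proposition 4 and Lemma 1 use nothing more, except for (4.4b). They therefore remain valid with that exception, and we keep their notation.

**Theorem 3** *Let Assumptions 2 and 3 hold.*

(i) *We have $\mathcal X_{\rm ad}=\{z\in\mathcal Z_{\rm ad}:Bz+f\ge0\text{ a.e. in }D\}$, and every feasible point satisfies (3.1).*

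(ii) *Every weak limit point $z^*$ of $\{z^n\}$ is a variational equilibrium, with (4.4a) and (4.4c) along the corresponding subsequence. Moreover, $\mu^n\to0$ in $L^1_\Pi(\Xi)$.*

(iii) *Suppose that, for all $i$, $\nu_i>0$, $B_i$ is multiplication by $\chi_{D_i}$ for a measurable set $D_i\subset D$, and $Z^i_{\rm ad}=\{a_i\le z_i\le b_i\}$ with $a_i,b_i\in L^\infty(D)$. Suppose also that $Bb+f\ge\kappa>0$. Then, along a further subsequence, $\mathbb E_{\mathbb P}[p^n]\rightharpoonup\zeta$ in $L^1(D)$, where $\zeta\in L^2(D)$ and*
$$
\zeta\ge0,\qquad(\zeta,Bz^*+f)=0,\qquad0\in F_i(z^*)-B_i\zeta+\mathcal N_{Z^i_{\rm ad}}(z_i^*).\tag{4.7}
$$

*Proof* (i) Put $h=Bz+f$. If $h\ge0$, then $u(z)\ge0\ge\psi+\varepsilon$.

Conversely, let $z$ be feasible. The set of $y\in C(\bar D)$ with $G_{e^y}h\ge-\|\psi\|_{L^\infty_\Pi}$ is closed and has full measure, so it is all of $C(\bar D)$. Since $G_{e^{y-t}}=e^tG_{e^y}$ for constants $t$, it follows that $G_{e^y}h\ge0$ for all $y$.

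Let $O$ be an open ball with center $x_0$, radius $r$ and $\bar O\subset D$. Put $a_k=\chi_O+k\chi_{D\setminus O}$ for $k\ge1$. Approximating $a_k$ in $L^1$ by continuous functions with values in $[1,k]$, we obtain $G_{a_k}h\ge0$ from (R2). Thus $w_k=G_{a_k}\chi_O$ satisfies $(h,w_k)\ge0$.

The energies $\int_Da_k|\nabla w_k|^2$ are bounded. Hence a subsequence of $w_k$ converges weakly in $H_0^1(D)$ to some $w$, whose extension by zero has vanishing gradient outside $O$. All components of $\mathbb R^d\setminus\bar O$ are unbounded, so $w=0$ outside $O$. Testing with $H^1_0(O)$ gives $-\Delta w=1$ in $O$. Therefore $w=(r^2-|x-x_0|^2)_+/(2d)$, and
$$
\int_Dh(x)\,(r^2-|x-x_0|^2)_+\,dx\ge0 .
$$
Letting $r\to0$ at the Lebesgue points of $h$ gives $h\ge0$.

(ii) The first statement is Lemma 1. Since $u(z^*)-\psi\ge\varepsilon$, (4.6) gives $\|\mu^n\|_{L^1_\Pi}\to0$ along every weakly convergent subsequence of $\{z^n\}$, and hence along the whole sequence.

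(iii) Put $P^n=\mathbb E_{\mathbb P}[p^n]\ge0$ and $h^n=Bz^n+f$. Then $h^n\to h^*=Bz^*+f\ge0$ in $L^2(D)$, and (4.2) reads
$$
(B_iP^n-F_i(z^n),v_i-z_i^n)\le0\qquad\forall v_i\in Z^i_{\rm ad}.\tag{4.8}
$$
Let $E_n$ be the set of points $x$ such that $z_i^n(x)=b_i(x)$ for all $i$ with $x\in D_i$. On $E_n$ we have $h^n\ge\kappa$. Outside $E_n$, the pointwise form of (4.8) gives $P^n\le\sum_i|F_i(z^n)|$. Hence $\zeta^n=\chi_{D\setminus E_n}P^n$ is bounded in $L^2(D)$, and $\zeta^n\rightharpoonup\zeta\ge0$ along a subsequence.

Since $u^n<0$ wherever $\mu^n>0$,
$$
\kappa\int_{E_n}P^n\,dx+(\zeta^n,h^n)\le(P^n,h^n)=\int_\Xi\mu^nu^n\,d\Pi\le0 .
$$
Here $(\zeta^n,h^n)\to(\zeta,h^*)\ge0$. It follows that $(\zeta,h^*)=0$ and $P^n-\zeta^n\to0$ in $L^1(D)$. Finally, $v_i-z_i^n$ is bounded in $L^\infty(D)$ and converges in $L^2(D)$, so we may pass to the limit in (4.8). □

**Remark 3** The function $\zeta$ need not vanish. If $T_i=0$, $f=-1$ and $0\in\mathcal Z_{\rm ad}$, then $\zeta=0$ in (4.7) would give $z^*=0$, which is infeasible. The multipliers thus tend to zero while their contribution to the adjoint states does not. In particular, uniform ellipticity cannot be dropped from Theorem 2 (ii).

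## 5 Examples

We return to Assumption 1 and show that the scenarios added by passing from $\Omega$ to $\Theta$ are needed.

### 5.1 Minimality of the scenario set

**Proposition 5** *Let Assumption 1 hold with $B_1=I$, and let $y_0\in D\times\Theta$. Then there are data satisfying Assumption 2 and (3.1), with $\psi=\Psi\circ\iota$ for some $\Psi\in C(K)$, such that $\rho^n\overset{*}{\rightharpoonup}\delta_{y_0}$.*

*Proof* Let $w_i$ be the value of $B_i^*g$ at $y_0$. Then $w\ne0$ by (R1). Take $T_i=0$ and $\nu_i=1$, and let $Z^i_{\rm ad}$ be the closed ball of radius $2\|w\|$ about the origin. Put $\Psi=U(w)-\operatorname{dist}(\cdot,y_0)$. Then
$$
U((1+t)w)-\Psi=t\,(g,Bw)+\operatorname{dist}(\cdot,y_0).
$$
The continuous function $(g,Bw)$ equals $\|w\|^2$ at $y_0$. Hence the right-hand side is positive on $K$ for small $t>0$, and (3.1) holds.

The pair $(w,\delta_{y_0})$ satisfies the conditions of Theorem 1. Since $F$ is the identity, $w$ is the only variational equilibrium. By complementarity, each multiplier is of the form $c\,\delta_{y_0}$. As $w$ is an interior point of $\mathcal Z_{\rm ad}$, (3.3) gives $c=1$. The claim follows from Theorem 2. □

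### 5.2 A layered two-phase medium

The obstacle in Proposition 5 is random and adapted to $y_0$. We now show that homogenized media also arise for a standard random medium and a deterministic obstacle.

Let $D=(0,L)\times(0,\pi)$ and $\beta>1$. Let $a(\cdot,\omega)$ be the telegraph process: it starts at $\beta$ or $1/\beta$ with equal probability and switches between these values at the points of an independent unit-rate Poisson process. We take
$$
A(x,\omega)=a(x_1,\omega)I,\qquad B_i=I,\qquad f=0,\qquad T_i=0,\qquad\nu_i>0,
$$
$$
Z^i_{\rm ad}=\{h(x_1)\sin x_2:\ 0\le h\le b,\ h=0\text{ on }(0,L-1)\}.
$$
The obstacle is any $\psi\in C(\bar D)$ with $\max\psi>0$ and $\{\psi\ge0\}\subset(0,1)\times(0,\pi)$. The players thus heat one end of a strip in order to keep the other end warm. We identify a scenario with its coefficient and set
$$
m=\tfrac12(\beta+\beta^{-1})>1,\qquad c=\tfrac12(\beta-\beta^{-1}).
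$$

**Theorem 4** *There is $\ell>0$, depending only on $\beta$, such that the following holds for $L>2\ell$ and all sufficiently large $b$.*

(i) *Assumptions 1 and 2 and condition (3.1) are satisfied.*

(ii) *Every limiting multiplier $\rho$ in Theorem 2 is nonzero, and every $(x,A)\in\operatorname{supp}\rho$ satisfies*
$$
A=\operatorname{diag}(1/m,m)\quad\text{a.e. in }(\ell,L-\ell)\times(0,\pi).\tag{5.1}
$$

(iii) *Every feasible $z$ satisfies $u(z)(x,\omega)>\psi(x)$ for all $(x,\omega)\in\bar D\times\Omega$. No countably additive measure on $\bar D\times\Omega$ is a multiplier for a variational equilibrium.*

The one-dimensional equation in the proof is that of Murat's counterexample for control in the coefficients [15]. The last step is a most rapid approach argument, cf. [18].

*Proof* **Step 1: the scenario set.** For $\xi\in L^\infty(0,L)$ with $|\xi|\le c$, put
$$
A_\xi=\operatorname{diag}\big(1/(m-\xi(x_1)),\ m+\xi(x_1)\big).
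$$
Since $m^2-c^2=1$, the realizations of $A$ are of the form $A_\xi$ with $\xi$ a step function with values $\pm c$. Every $L^1$-neighborhood of such a step function has positive probability. These step functions are weakly-$*$ dense in the weakly-$*$ compact set $\{|\xi|\le c\}$, on which $\xi\mapsto A_\xi$ is continuous by (R3). Hence $\Theta=\{A_\xi:|\xi|\le c\}$.

Let $z^0$ be the largest element of $\mathcal Z_{\rm ad}$. Then $U(z^0)$ is continuous, nonnegative and proportional to $b$. It is positive on the compact set $\{\psi\ge0\}\times\Theta$. For large $b$ we thus have $U(z^0)>\psi$ on $K$, which proves (i).

We claim that (5.1) holds whenever $z$ is feasible and $U(z)(x,A)=\psi(x)$ at a point $(x,A)\in K$. This implies the remaining assertions. By complementarity, the claim applies on $\operatorname{supp}\rho$. No realization satisfies (5.1), so $u(z)>\psi$ everywhere, and complementarity forces a countably additive multiplier on $\bar D\times\Omega$ to vanish. Finally, no multiplier can vanish, since the subgradient conditions would then give the infeasible point $z=0$.

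**Step 2: reduction to a scalar control problem.** Let $z$ be feasible and write $Bz=h(x_1)\sin x_2$. Then $h\ge0$ and $h\ne0$. The state in the medium $A_\xi$ is $y_\xi(x_1)\sin x_2$, where $y=y_\xi$ and its flux $\sigma$ solve
$$
y'=(m-\xi)\sigma,\qquad\sigma'=(m+\xi)y-h,\qquad y(0)=y(L)=0 .\tag{5.2}
$$
By (R1), $y>0$ in $(0,L)$. Suppose that $U(z)(x,A_\xi)=\psi(x)$. Then $\psi(x)\ge0$, so $x=(t_0,x_2)$ with $0<t_0<1$ and $\sin x_2>0$. Since $U(z)\ge\psi$ on all of $K$, the profile $\xi$ minimizes $y_\xi(t_0)$.

Put $M=L-1$. On $[0,M]$ the system (5.2) is homogeneous with positive coefficients. Hence $\sigma(0)>0$, and $y,\sigma>0$ on $(0,M]$. We write
$$
y=R\cos(\alpha+\tfrac\pi4),\qquad\sigma=R\sin(\alpha+\tfrac\pi4),
$$
with $R>0$, $\alpha(0)=\pi/4$ and $|\alpha|<\pi/4$ on $(0,M]$. Then (5.2) becomes
$$
\alpha'=\xi-m\sin2\alpha,\qquad(\log R)'=m\cos2\alpha\qquad\text{on }(0,M).\tag{5.3}
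$$

Let $w$ solve the homogeneous system on $(M,L)$ with $w(M)=1$ and $w(L)=0$, and let $\tau$ be its flux. Then $w>0$ on $[M,L)$, and $k:=-\tau(M)$ is positive because it equals the energy of $w$. Integrating $(\sigma w-y\tau)'=-hw$ gives
$$
\sigma(M)+k\,y(M)=\int_M^Lhw\,dt>0 .
$$
Together with (5.3), this yields $y_\xi(t_0)=C\,e^{-\mathcal I(\alpha)}$, where
$$
\mathcal I(\alpha)=m\int_1^M\cos2\alpha\,dt+\log\Big(\sin\big(\alpha(M)+\tfrac\pi4\big)+k\cos\big(\alpha(M)+\tfrac\pi4\big)\Big).
$$
The constants $C>0$ and $k$ do not depend on the values of $\xi$ in $(1,M)$.

Call a Lipschitz function $\tilde\alpha$ on $[1,M]$ *admissible* if $\tilde\alpha(1)=\alpha(1)$ and $|\tilde\alpha'+m\sin2\tilde\alpha|\le c$ a.e. By (5.3), each admissible function is obtained by changing $\xi$ on $(1,M)$ only. Hence $\alpha$ maximizes $\mathcal I$ among admissible functions.

**Step 3: a bound independent of $L$.** We set
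$$
C_0=1+\frac{\pi}{4c},\qquad\alpha_0=\frac{c}{4m},\qquad\ell_0=\frac{2C_0}{1-\cos2\alpha_0},\qquad\ell=\ell_0+2 .
$$
Let $\tilde\alpha$ start at $\alpha(1)$ and solve $\tilde\alpha'=-c\operatorname{sgn}\alpha(1)-m\sin2\tilde\alpha$ until it vanishes, which takes time at most $\pi/(4c)$. Continue it by zero. This function is admissible, and
$$
\mathcal I(\tilde\alpha)\ge m\Big(M-1-\frac\pi{4c}\Big)+\log\frac{1+k}{\sqrt2}.
$$
On the other hand, $\mathcal I(\alpha)\le m\int_1^M\cos2\alpha\,dt+\log(1+k)$. Optimality of $\alpha$ therefore gives
$$
\int_1^M(1-\cos2\alpha)\,dt\le C_0 .
$$
By the choice of $\ell_0$, there are $t_1\in[1,1+\ell_0]$ and $t_2\in[M-\ell_0,M]$ with $|\alpha(t_1)|\le\alpha_0$ and $|\alpha(t_2)|\le\alpha_0$.

**Step 4: truncation.** On $[t_1,t_2]$ define
$$
E(t)=\big(\alpha_0-\tfrac c2\min\{t-t_1,t_2-t\}\big)_+,\qquad\tilde\alpha=\max\{-E,\min\{\alpha,E\}\},
$$
and put $\tilde\alpha=\alpha$ elsewhere. The function $\tilde\alpha$ is Lipschitz, since it equals $\alpha$ at $t_1$ and $t_2$. At almost every point, $\tilde\alpha$ and its derivative agree with those of $\alpha$, $E$ or $-E$. Moreover,
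$$
|E'|+m|\sin2E|\le\tfrac c2+2m\alpha_0=c .
$$
Thus $\tilde\alpha$ is admissible, with $\tilde\alpha(M)=\alpha(M)$ and $|\tilde\alpha|\le|\alpha|$. Since $\cos2\alpha$ decreases strictly in $|\alpha|\in[0,\pi/4]$, optimality forces $|\tilde\alpha|=|\alpha|$.

As $2\alpha_0/c<1$, the function $E$ vanishes on $[t_1+1,t_2-1]\supset[\ell,L-\ell]$. Hence $\alpha=0$ on $[\ell,L-\ell]$, and (5.3) gives $\xi=0$ a.e. there. This is (5.1). □

The tensor in (5.1) describes an infinitely fine laminate of the two phases in equal proportions. By Theorem 4 (iii), the conclusion of [6, Thm. 9] fails for this medium whichever topology is put on $\Omega$, while Theorem 2 applies.

## 6 Conclusions and outlook

For bounded and uniformly elliptic random inputs, Slater's condition suffices for subsequential convergence of the full MY optimality system. SUFR, a compact sample space, parametric continuity and $H^2$-regularity are not needed. The limiting adjoint state has a risk-neutral part under $\mathbb P$ and a worst-case part under a second measure $\mathbb Q$, which may be carried by homogenized media alone. In the lognormal setting of Sect. 4.4, the limit is instead a game with a shared sign constraint on the source.

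The results give no rates and do not assert convergence of the whole sequence in general. It also remains to describe the limiting multipliers for coefficients that are neither uniformly elliptic nor fully supported, where a measure $\rho$ and a term like $\zeta$ might appear together.
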